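\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Restless dependent bandits with unknown fading memory:\\ the exact minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits whose rewards are weakly dependent over time, with an arbitrary mixing rate $\Phi$. We show that the minimax pseudo-regret after $T$ rounds is, up to numerical constants,
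\[
\sqrt{KT}+\sqrt{T\log K}\sum_{j\le T/\log K}\frac{\Phi(j)}{\sqrt j},
\]
and that one algorithm attains it without knowing $\Phi$ or $T$. In the slow mixing scenario $\Phi(t)=t^{-\alpha}$, $\alpha<1/2$, the rate is $\sqrt{KT}+T^{1-\alpha}(\log K)^{\alpha}$. This improves both the upper and the lower bound of Zadorozhnyi, Blanchard and Carpentier, whose algorithm needs $\alpha$. The same algorithm also improves their problem-dependent bound: the additive cost of dependence at gap $\Delta$ falls from $\Delta^{1-1/\alpha}(\log T)^{1/(2\alpha)}$ to $\Delta^{1-1/\alpha}\log K$. This cost does not grow with the horizon, and we prove that it is unavoidable.
\end{abstract}

\noindent\textbf{Keywords:} multi-armed bandits, dependent observations, minimax rates, adaptivity.

\section{Introduction}

Let $T\ge K\ge2$. At each of $T$ rounds a learner chooses one of $K$ arms and sees the outcome of that arm only. The learner wants to spend as little time as possible on arms with a low mean outcome. We allow the outcomes to be dependent over time, and every arm evolves whether or not it is played.

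Click rates in online advertising are a typical example. They follow trends, so a poor advertisement can look good for a long time. The duration of a trend is rarely known in advance. A learner who underestimates it may discard the best arm, and one who overestimates it explores for too long.

Restless bandits go back to \citet{W88}, and \citet{O14} studied their regret for Markov chains. For $\varphi$-mixing rewards, \citet{AR15} and \citet{GK19} analysed UCB-type strategies. The closest work to ours is that of \citet{ZBC19}, on the larger class of $\mathcal C$-mixing processes. For a known rate $t^{-\alpha}$ with $\alpha<1/2$ and any threshold $\lambda$, their main theorem bounds the pseudo-regret by a multiple of
\begin{equation}\label{eq:old}
\sum_{k:\Delta_k>\lambda}\frac{\log(e+T\Delta_k^2)}{\Delta_k}
+\Delta^{1-\frac1\alpha}\log^{\frac1{2\alpha}}(e+T\Delta^2)
+\sum_{k:0<\Delta_k\le\lambda}\frac1\lambda+\lambda T .
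\end{equation}
Here the $\Delta_k$ are the gaps and $\Delta$ is the smallest gap above $\lambda$. They also give the worst-case bound $\sqrt{KT\log T}+T^{1-\alpha}\log^{1/(2\alpha)}T$ and a lower bound of order $T^{1-\alpha}$. Note that the second term of \eqref{eq:old} eventually exceeds the first on every fixed instance.

We strengthen these results in three ways.
\begin{itemize}
\item We replace the second term of \eqref{eq:old} by $\Delta^{1-1/\alpha}\log K$ and prove a matching lower bound.
\item We determine the minimax regret up to numerical constants for all $K$, all $T\ge K$ and every mixing rate.
\item All our upper bounds hold for a single algorithm whose only input is $K$.
\end{itemize}

Section~\ref{sec:setting} gives the setting and a concentration inequality. Section~\ref{sec:main} contains the algorithm and the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} compares them with the literature. The proofs are in the appendix.

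\section{Setting and preliminaries}\label{sec:setting}

Arm $k\in[K]=\{1,\dots,K\}$ produces outcomes $X^k_1,X^k_2,\ldots\in[0,1]$ with common mean $\mu_k$. Let $\cF_t$ be generated by the outcomes of all arms up to time $t$, with $\cF_0$ trivial. At time $t$ the learner chooses $I_t$ and observes $X_t^{I_t}$. It may use randomization that is independent of the outcomes. With $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$, the pseudo-regret is
\[
R(T)=\E\sum_{t=1}^T\Delta_{I_t}.
\]
For $\lambda\ge0$ put $A_\lambda=\{k:\Delta_k>\lambda\}$ and $K_\lambda=K-|A_\lambda|$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants, and $C$ is a numerical constant that may change from line to line.

\subsection{Weak dependency assumption}

\begin{definition}
A \emph{rate} is a nonincreasing function $\Phi:\{1,2,\dots\}\to[0,1]$. The class $\cM_\Phi$ consists of the bandits for which, almost surely,
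\begin{equation}\label{eq:mix}
\big|\E[X^k_{t+j}\mid\cF_t]-\mu_k\big|\le\Phi(j)\qquad(k\in[K],\ t\ge0,\ j\ge1).
\end{equation}
\end{definition}

This is the mixingale condition on which the analysis of \citet{ZBC19} rests, and their $\mathcal C$-mixing processes satisfy it. A process given only up to time $T$ can be continued by $X_t^k=\mu_k$. Conversely, for $\{0,1\}$-valued outcomes every test function is affine. In that case \eqref{eq:mix} implies $\mathcal C$-mixing with rate $\Phi$ for the Lipschitz and total variation seminorms. Our lower bounds use only such outcomes.

\subsection{Concentration toolbox}

The rate enters our results through a weighted average and its inverse:
\[
\psi(x)=\int_0^1\Phi(\lceil xv^2\rceil)\,dv\quad(x>0),\qquad
\tau(y)=\inf\{x>0:\psi(x)\le y\}.
\]
One can think of $\tau(y)$ as the time needed to average the dependence down to level $y$. The function $\psi$ is nonincreasing, whereas $\sqrt x\,\psi(x)=\int_0^{\sqrt x}\Phi(\lceil v^2\rceil)\,dv$ is nondecreasing. For integers $n$,
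\begin{equation}\label{eq:psi}
\frac12\sum_{j\le n}\frac{\Phi(j)}{\sqrt j}\ \le\ \sqrt n\,\psi(n)=\sum_{j\le n}\Phi(j)\big(\sqrt j-\sqrt{j-1}\big)\ \le\ \sum_{j\le n}\frac{\Phi(j)}{\sqrt j}.
\end{equation}
The next inequality comes from the dyadic martingale method of \citet{PU05} and \citet{PUW07}. We stop the decomposition at a freely chosen scale $n$.

\begin{proposition}\label{prop:conc}
Assume \eqref{eq:mix}. Let $n$ be a power of two, $N$ a multiple of $n$, and $\eta=n^{-1/2}+\psi(n)$. For all $k$, $t\ge0$ and $y\ge14\eta$,
\[
\PP\Big(\max_{m\le N}\Big|\sum_{i=1}^m(X^k_{t+i}-\mu_k)\Big|\ge Ny\ \Big|\ \cF_t\Big)\le3\exp\Big(-\frac{Ny^2}{400\,n\eta^2}\Big).
\]
\end{proposition}

\section{Main algorithm and regret upper bounds}\label{sec:main}

Algorithm~\ref{alg} runs in epochs of deterministic, doubling length and never discards an arm for good. It keeps a \emph{leader} $\ell$, which is played by default. To \emph{draw with rates} $(p_k)$ means to play arm $k$ with probability $p_k$, in which case $k$ is called \emph{drawn}. With the remaining probability no arm is drawn and the leader is played.

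Each arm carries a deficit $w_k$, which measures how far it lags behind the leader. During \emph{monitoring}, the arm is drawn at a rate proportional to $w_k^{-2}$, and it raises an alarm if its deficit becomes small. Once dependence has averaged out, a suboptimal arm costs about $1/\Delta_k$ per epoch. The alarmed arms then enter a \emph{tournament} with $O(\log\log 3K)$ stages. Every stage proposes a distribution for the next leader, and only the best proposal is used. In this way the errors of the stages do not pile up along a chain of eliminations.

Several ingredients are borrowed. Inverse-square sampling rates appear in Tsallis-INF \citep{ZS21}, whose self-bounding style of analysis we also use, and in BARBAR \citep{GKT19}. Fixed epochs whose spare rounds go to a leader are used by \citet{HC25}. The tournament descends from median elimination \citep{EMM06}.

\begin{algorithm}[t]
\caption{\textsc{Monitored Tournament}}\label{alg}
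\textbf{Input:} $K$.\\
\textbf{Initialize:} Let $L_0$ be the power of two in $[4K,8K)$, and $\kappa=4^{\bar r}$ the power of four in $[\log 2K,\,4\log 2K)$. Set $\ell=1$ and $w_k=0$ for all $k$.\\
\textbf{For} $s=0,1,2,\dots$, with $L=L_s=2^sL_0$:
\begin{enumerate}
\item \textbf{Rates.} Let $\nu>0$ solve $\sum_k64L/\max(w_k,\nu)^2=1/8$. Set $w_k\leftarrow\max(w_k,\nu)$ and
\[
a_k=\min\{w_k/2,\ 8\sqrt{2KL}\},\qquad\omega_k=64L/a_k^2,\qquad\epsilon_k=a_k/L .
\]
Put $q_{r,k}=4^r\omega_k$ for $0\le r\le\bar r$, and $q_{\bar r+1,k}=1$.
\item \textbf{Calibration.} Play $\ell$ for $L$ rounds. Let $\theta$ be the average outcome.
\item \textbf{Monitoring.} Start with $S_0=\emptyset$. In each of $L$ rounds $t$, draw among the arms $k\notin S_0$ with rates $p_k=64L/w_k^2$. For each of these arms set
\[
w_k\leftarrow w_k+\theta-X_t^k\,\ind{k\text{ drawn}}/p_k,
\]
and add $k$ to $S_0$ if now $w_k\le a_k$ (an alarm).
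\item \textbf{Tournament.} For $r=0,\dots,\bar r$, with $n_r=2^{-r}L$ if $r<\bar r$ and $n_{\bar r}=L$:
\begin{itemize}
\item For $n_r$ rounds, draw among the arms $k\in S_r$ with rates $q_{r,k}$. Compute
\[
\hat\mu_{r,k}=\frac1{n_rq_{r,k}}\sum_tX_t^k\,\ind{k\text{ drawn at }t},\qquad m_{r,k}=\hat\mu_{r,k}-\epsilon_k .
\]
\item Hand out a total mass of one to the arms $k\in S_r$ with $m_{r,k}\ge\theta$, in decreasing order of $m_{r,k}$. Arm $k$ receives $\pi_{r,k}=\min\{q_{r+1,k},\text{ remaining mass}\}$. For all other arms $\pi_{r,k}=0$. Let $\pi_r$ be the distribution obtained by giving any leftover mass to $\ell$.
\item Set $v_r=\theta+\sum_{k\in S_r}\pi_{r,k}(m_{r,k}-\theta)$ and $S_{r+1}=\{k:\pi_{r,k}=q_{r+1,k}\}$.
\end{itemize}
\item \textbf{Update.} For $k\in S_0$ add $L(\theta-\hat\mu_{0,k})_+$ to $w_k$. Divide every $w_k$ by $4$, and set $w_\ell=0$. Then sample the new leader from $\pi_{r^*}$, where $r^*$ maximizes $v_r$.
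\end{enumerate}
\end{algorithm}

The number $\nu$ exists and is unique because some $w_k$ is zero at the start of each epoch. Since $\omega_k=\max\{256L/w_k^2,1/(2K)\}$, we have $\sum_k\omega_k\le1$. During monitoring $p_k\le\omega_k$. Hence the rates always sum to at most one.

\begin{theorem}[Problem-dependent upper bound]\label{thm:dep}
There is a numerical constant $c\in(0,1)$ with the following property. Consider any rate $\Phi$ and any bandit in $\cM_\Phi$. Let $\lambda\ge0$ and $\Delta\in(0,1]$ be such that $\Delta_k\ge\Delta$ for all $k\in A_\lambda$, and let $J\ge K_\lambda+\log K$. Then for all $T\ge K$, Algorithm~\ref{alg} satisfies
\[
R(T)\lesssim\sum_{k\in A_\lambda}\frac{\log(e+T\Delta_k^2/J)}{\Delta_k}+\frac J\Delta+\Delta\,\tau(c\Delta)\log K+\lambda T .
\]
\end{theorem}

The parameters $\lambda$, $\Delta$ and $J$ appear only in the analysis. A suitable choice gives the worst-case bound.

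\begin{theorem}[Problem-independent upper bound]\label{thm:indep}
For any rate $\Phi$, any bandit in $\cM_\Phi$ and all $T\ge K$, Algorithm~\ref{alg} satisfies
\[
R(T)\lesssim\sqrt{KT}+T\,\psi(T/\log K).
\]
\end{theorem}

In the two corollaries below, $\lambda$ and $\Delta$ are as in Theorem~\ref{thm:dep}, and we take $J=K_\lambda+\log K$.

\subsection{Fast mixing scenario}

If $M=\sum_{j\ge1}\Phi(j)/\sqrt j$ is finite, then $\psi(x)\le M/\sqrt x$ and $\tau(y)\le M^2/y^2$.

\begin{corollary}\label{cor:fast}
In this case $R(T)\lesssim\sqrt{KT}+M\sqrt{T\log K}$, and
\[
R(T)\lesssim\sum_{k\in A_\lambda}\frac{\log(e+T\Delta_k^2)}{\Delta_k}+\frac{K_\lambda+(1+M^2)\log K}\Delta+\lambda T .
\]
\end{corollary}

\subsection{Slow mixing scenario}

If $\Phi(t)\le t^{-\alpha}$ with $0<\alpha<1/2$, then $\psi(x)\le x^{-\alpha}/(1-2\alpha)$ and $\tau(y)\le((1-2\alpha)y)^{-1/\alpha}$.

\begin{corollary}\label{cor:slow}
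In this case, with $C_\alpha$ depending only on $\alpha$, we have $R(T)\lesssim\sqrt{KT}+C_\alpha T^{1-\alpha}(\log K)^\alpha$, and
\[
R(T)\lesssim\sum_{k\in A_\lambda}\frac{\log(e+T\Delta_k^2)}{\Delta_k}+C_\alpha\,\Delta^{1-\frac1\alpha}\log K+\frac{K_\lambda}\Delta+\lambda T .
\]
\end{corollary}

\section{Lower bounds for the regret}\label{sec:lower}

Let $\cM_\Phi(\Delta)$ be the set of bandits in $\cM_\Phi$ whose nonzero gaps are all at least $\Delta$. The infima below range over all strategies, including those that know $\Phi$, $T$ and $\Delta$.

\begin{theorem}\label{thm:lower}
For every rate $\Phi$, all $T\ge K\ge2$ and all $\Delta\in(0,1/8]$,
\begin{align}
\inf\sup_{\cM_\Phi}R(T)&\gtrsim\sqrt{KT}+T\,\psi(T/\log K),\label{eq:low1}\\
\inf\sup_{\cM_\Phi(\Delta)}R(T)&\gtrsim\frac K\Delta\log\Big(1+\frac{T\Delta^2}K\Big)+\Delta\min\{T,\ \tau(34\Delta)\log K\}.\label{eq:low2}
\end{align}
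Both bounds already hold for mutually independent, strictly stationary, $\{0,1\}$-valued arms.
\end{theorem}

In the construction, one hidden Gaussian sequence drives an arm at all time scales at once. A shift of that sequence which is too small to locate moves the mean of the arm through every scale. The contributions add up to the series in \eqref{eq:psi}.

\section{Discussion}\label{sec:disc}

\subsection{Exact rates and the independence regime}

Theorems~\ref{thm:indep} and~\ref{thm:lower}, together with \eqref{eq:psi}, give the formula in the abstract. Here are some special cases, with constants depending only on $\alpha$.
\begin{center}
\begin{tabular}{ll}
\hline
Rate $\Phi(t)$ & Order of the minimax regret\\
\hline
$t^{-\alpha}$, $0<\alpha<1/2$ & $\sqrt{KT}+T^{1-\alpha}(\log K)^\alpha$\\
$t^{-1/2}$ & $\sqrt{KT}+\sqrt{T\log K}\,\log T$\\
$t^{-\alpha}$, $\alpha>1/2$ & $\sqrt{KT}$\\
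$e^{-t/m}$, $m\ge1$ & $\min\{T,\sqrt{T(K+m\log K)}\}$\\
\hline
\end{tabular}
\end{center}
The rate $\sqrt{KT}$ of independent outcomes is kept if and only if $\sum_{j\le T/\log K}\Phi(j)/\sqrt j\lesssim\sqrt{K/\log K}$. Outside this regime the cost of dependence does grow with the number of arms in the examples above, although only logarithmically.

The problem-dependent bound is sharp as well. Let $\Phi(t)=t^{-\alpha}$ with $\alpha<1/2$. From $\psi(x)\ge\Phi(\lceil x\rceil)$ we get $\tau(y)\ge y^{-1/\alpha}/2$ for $y<1$. Suppose that $\Delta<1/34$ and $T\ge K\Delta^{-2}+\Delta^{-1/\alpha}\log K$. Then \eqref{eq:low2} and Theorem~\ref{thm:dep}, with $\lambda=0$ and $J=2K$, show that the minimax regret over $\cM_\Phi(\Delta)$ is
\[
\frac K\Delta\log\Big(e+\frac{T\Delta^2}K\Big)+\Delta^{1-\frac1\alpha}\log K ,
\]
up to constants depending only on $\alpha$.

\subsection{Comparison with known regret bounds}

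Suppose that the best arm is unique and that $T\ge\Delta^{-1/\alpha}$. Then Corollary~\ref{cor:slow} is never worse than \eqref{eq:old}, up to a factor depending on $\alpha$, however large $K$ is. Indeed, $x=\Delta^{1-1/\alpha}$ satisfies $x\log K\le K+x\log x$ and $\log x\le C_\alpha\log(T\Delta^2)$. If there are several optimal arms, our bound charges $1/\Delta$ for each, a horizon-free term that is absent from \eqref{eq:old}. The earlier slow mixing bound of \citet{AR15} has order $\Delta^{1-2/\alpha}\log^{1/\alpha}T$.

Under fast mixing, \citet{ZBC19} and \citet{GK19} multiply the $\log T$ term by a factor built from the mixing coefficients, which the learner must know. In Corollary~\ref{cor:fast} the corresponding cost is additive.

More recent work treats the more general linear model with known rates. \citet{K24} assumes exponential $\varphi$-mixing. \citet{ACFN25} use a condition like \eqref{eq:mix}. For $\Phi(t)=t^{-\alpha}$ their worst-case bound is of order $T^{(3+\alpha)/(2+2\alpha)}$ up to logarithms, which is sublinear only when $\alpha>1$. Guarantees for corrupted bandits \citep{GKT19,ZS21,HC25} need no knowledge of the perturbation. However, they charge for its absolute size summed over all rounds, and that sum is in general linear in $T$ here.

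\section{Conclusions}

A single function $\psi$ of the mixing rate determines the minimax pseudo-regret of weakly dependent bandits, and not knowing the rate costs only a constant factor. On a fixed instance with $\Phi(t)\to0$, dependence adds a term to the regret bound that does not grow with the horizon. Our guarantees are in expectation, and we have not tried to optimize the constants.

\begin{thebibliography}{99}
\bibitem[Ab\'el\`es et~al.(2025)]{ACFN25} B.~Ab\'el\`es, E.~Clerico, H.~Flynn and G.~Neu. Linear bandits with non-i.i.d.\ noise. arXiv:2505.20017, 2025.
\bibitem[Audiffren and Ralaivola(2015)]{AR15} J.~Audiffren and L.~Ralaivola. Cornering stationary and restless mixing bandits with Remix-UCB. \emph{NIPS}, 2015.
\bibitem[Even-Dar et~al.(2006)]{EMM06} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
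\bibitem[Gr\"unew\"alder and Khaleghi(2019)]{GK19} S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless bandit problem. \emph{JMLR} 20, 2019.
\bibitem[Gupta et~al.(2019)]{GKT19} A.~Gupta, T.~Koren and K.~Talwar. Better algorithms for stochastic bandits with adversarial corruptions. \emph{COLT}, 2019.
\bibitem[Hu and Chen(2025)]{HC25} Z.~Hu and C.~Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. arXiv:2502.07514, 2025.
\bibitem[Khaleghi(2024)]{K24} A.~Khaleghi. Restless linear bandits. arXiv:2405.10817, 2024.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Ortner et~al.(2014)]{O14} R.~Ortner, D.~Ryabko, P.~Auer and R.~Munos. Regret bounds for restless Markov bandits. \emph{Theoret.\ Comput.\ Sci.} 558, 2014.
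\bibitem[Peligrad and Utev(2005)]{PU05} M.~Peligrad and S.~Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann.\ Probab.} 33, 2005.
\bibitem[Peligrad et~al.(2007)]{PUW07} M.~Peligrad, S.~Utev and W.~B. Wu. A maximal $\mathbb L_p$-inequality for stationary sequences and its applications. \emph{Proc.\ Amer.\ Math.\ Soc.} 135, 2007.
\bibitem[Whittle(1988)]{W88} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{J.\ Appl.\ Probab.} 25A, 1988.
\bibitem[Zadorozhnyi et~al.(2019)]{ZBC19} O.~Zadorozhnyi, G.~Blanchard and A.~Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.
\bibitem[Zimmert and Seldin(2021)]{ZS21} J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR} 22, 2021.
\end{thebibliography}

\appendix
\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:conc}}

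Write $n=2^h$ and $\Lambda(m)=\sum_{i\le m}\Phi(i)$. By \eqref{eq:psi}, $\Lambda(n)\le2n\psi(n)$, and
\begin{equation}\label{eq:levels}
\sum_{j=1}^h2^{-j/2}\Lambda(2^{j-1})\le\frac1{\sqrt2-1}\sum_{i\le n}\frac{\Phi(i)}{\sqrt i}\le5\sqrt n\,\psi(n).
\end{equation}
For each level $j\in\{0,\dots,h\}$, cut $\{t+1,\dots,t+N\}$ into consecutive blocks of length $2^j$. For a block $B$ let $S_B=\sum_{i\in B}(X_i^k-\mu_k)$ and $P_B=\E[S_B\mid\cF_{\min B-1}]$. Then $|P_B|\le\Lambda(|B|)$.

For a singleton put $d_B=S_B-P_B$. For a block with halves $B^-$ and $B^+$ put
\[
d_B=P_{B^-}+P_{B^+}-P_B=P_{B^+}-\E[P_{B^+}\mid\cF_{\min B-1}].
\]
By induction, $S_B=P_B+\sum_{B'\subseteq B}d_{B'}$, where $B'$ ranges over blocks of all levels.

The $d_B$ of level $j$ are martingale differences. Their conditional ranges have length at most $1$ if $j=0$, and at most $2\Lambda(2^{j-1})$ otherwise. Let $M_j$ be their largest absolute partial sum. The maximal Azuma--Hoeffding inequality gives $\PP(M_j>x\sigma_j\mid\cF_t)\le2e^{-x^2/2}$, with $\sigma_0=\sqrt N/2$ and $\sigma_j=\sqrt N\,2^{-j/2}\Lambda(2^{j-1})$. Levels with $\sigma_j=0$ vanish and can be omitted. Integrating, $\E[\exp(M_j^2/(4\sigma_j^2))\mid\cF_t]\le3$. By convexity the same bound holds for $\sum_jM_j$ with the scale $\sum_j\sigma_j$. This scale is at most $5\sqrt{Nn}\,\eta$ by \eqref{eq:levels}.

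An initial segment is a disjoint union of at most $N/n$ blocks of level $h$ and at most one block of each lower level, in decreasing order of size. By \eqref{eq:levels}, the terms $P_B$ of these blocks contribute at most $2N\psi(n)+5n\psi(n)\le7N\eta\le Ny/2$ in absolute value. The terms $d_{B'}$ contribute at most $\sum_jM_j$. Markov's inequality for the event $\sum_jM_j\ge Ny/2$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:dep}}

We first set up notation and prove three lemmas about a single epoch.

\paragraph{Scales.} Let $B\ge12$ be a numerical constant, to be fixed in the last step. Until then no hidden constant depends on $B$. Put $c=1/(800B)$. We may assume $\tau(c\Delta)<\infty$. Let
\[
\rho(t)=400\big(\sqrt{J/t}+\psi(t/\log K)\big).
\]
Then $\rho$ is nonincreasing and $\sqrt t\,\rho(t)$ is nondecreasing. Let $s_0$ be the first $s$ with $\rho(L_s)\le\Delta/B$. By minimality,
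\begin{equation}\label{eq:s0}
L_{s_0}\le8K+2J/(c\Delta)^2+2\tau(c\Delta)\log K .
\end{equation}
Define the deterministic quantities
\[
\bar L_s=\min(L_s,L_{s_0}),\qquad\beta_s=L_s/\bar L_s,\qquad h_s=\lambda+\rho(L_s)\ind{s<s_0},\qquad u_s=h_s+\Delta/B .
\]
They satisfy
\begin{equation}\label{eq:u}
u_s\ge\rho(\bar L_s)\ge\sqrt{J/L_s},\qquad u_s\le3u_{s+1},\qquad u_s\le h_s+\Delta_k/B\quad(k\in A_\lambda).
\end{equation}

\paragraph{Notation for an epoch.} We drop the epoch index $s$ when it is clear. Let $g_s$ be the gap of the leader $\ell_s$. Put $Y_s=\ind{g_s>\lambda}$ and $f_s=|\theta-\mu_{\ell_s}|$. All errors of epoch $s$ will be charged to
\[
H_s=L_s\big(h_s+u_s\beta_s^{-3/2}+u_s\E Y_s\big)+\sum_{k\in A_\lambda}\frac1{u_s+\Delta_k}.
\]

From now on $w_k$ denotes the deficit after step~1, and $w_k^+$ the deficit after step~5. We have $\nu\le\sqrt{512KL}\le12L$. By induction over epochs, $w_k\le12L$, and deficits stay at most $13L$ during monitoring. So $1/p_k$ is at most half the current deficit, and one monitoring round can at most halve a deficit. In particular, deficits stay at least $a_k/2$ during monitoring. For $k\ne\ell_s$ this gives
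\begin{equation}\label{eq:slow}
w^+_{s,k}\ge a_{s,k}/8,\qquad a_{s+1,k}\ge a_{s,k}/16,\qquad\omega_{s+1,k}\le512\,\omega_{s,k}.
\end{equation}

The \emph{past} at a given time consists of all outcomes and all randomization up to that time. We write $\E_s$ and $\PP_s$ for conditioning on the past at the start of epoch $s$. Every phase and stage begins at a deterministic time, and the randomization is independent of the outcomes. So Proposition~\ref{prop:conc} holds conditionally on the past, also for an arm determined by that past.

For a window of $N$ consecutive rounds, let $D$ be the largest absolute partial sum of $X_t^k-\mu_k$ from the start of the window. Apply the proposition with $n=\bar L/\kappa$, which is a power of two. As $\kappa\le8\log K\le8J$, we have $\eta\le3\rho(\bar L)/400\le3u/400$. Thus, if $n$ divides $N$,
\begin{equation}\label{eq:window}
\PP(D\ge vNu\mid\text{past})\le3\exp(-4v\kappa N/\bar L)\qquad(v\ge1/8).
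\end{equation}

Let $\Gamma_k=\max_I\sum_{t\in I}(X_t^k-\mu_k-u)$. Here $I$ ranges over the intervals, possibly empty, within the $2L$ rounds of monitoring and stage~$0$. Finally let $\chi_r=4^rn_r/L$, so that $\chi_r=2^r$ for $r<\bar r$ and $\chi_{\bar r}=\kappa$.

\begin{lemma}[Deviations]\label{lem:dev}\leavevmode
\begin{enumerate}
\item[(a)] $\E_s(f-u)_+\lesssim ue^{-\beta}$. For the monitoring window, $\E_sD\lesssim Lu$.
\item[(b)] $\E_s\Gamma_k^2\lesssim(Lu)^2\beta^{-3/2}$.
\item[(c)] Given the past at the start of stage $r$, for $k\in S_r$ and $y\ge0$,
\[
\E\big[(|\hat\mu_{r,k}-\mu_k|-u-\epsilon_k-y)_+\mid\text{past}\big]\le ue^{-4\beta\chi_r}+\epsilon_ke^{-8\chi_r-y/\epsilon_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate \eqref{eq:window} with $N=L$.

(b) For each power of two $N\in[\bar L,2L]$, cut the $2L$ rounds into at most $2\beta$ blocks of length $N$. By \eqref{eq:window}, each block satisfies
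\[
\PP_s(D-uN/8>y)\le3\exp\big(-N/(2\bar L)-4y/(u\bar L)\big)\qquad(y\ge0).
\]
Let $Z$ be the maximum of $(D-uN/8)_+$ over all these blocks. Summing fourth moments gives $\E_sZ^4\lesssim\beta(u\bar L)^4$.

Given $I$, take the least such $N$ with $N\ge|I|$. Then $|I|\ge(N-\bar L)/2$, and $I$ meets at most two blocks of length $N$. Hence
\[
\sum_{t\in I}(X_t^k-\mu_k-u)\le4(Z+uN/8)-u(N-\bar L)/2=4Z+u\bar L/2 .
\]
It follows that $\E_s\Gamma_k^2\lesssim\sqrt\beta\,(u\bar L)^2=(Lu)^2\beta^{-3/2}$.

(c) Let $\bar X$ be the average of $X_t^k$ over all rounds of the stage. Since $\kappa n_r/\bar L\ge\beta\chi_r$, integrating \eqref{eq:window} bounds the conditional mean of $(|\bar X-\mu_k|-u)_+$ by the first term.

Now condition also on all outcomes. We have $n_rq_{r,k}=64\chi_r/\epsilon_k^2$ and $\epsilon_k\le6$. By Bernstein's inequality, for $v\ge1$ the event $|\hat\mu_{r,k}-\bar X|\ge v\epsilon_k$ has probability at most
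\[
2\exp\Big(-\frac{64\chi_rv^2}{2+4v}\Big)\le2e^{-8\chi_rv}.
\]
Integration bounds the mean of $(|\hat\mu_{r,k}-\bar X|-\epsilon_k-y)_+$ by the second term.
\end{proof}

Put $z=4u+2g+2(f-u)_+$. Call arm $k$ \emph{far} in the epoch if $\Delta_k>z$, and \emph{close} otherwise. A far arm satisfies
\[
k\in A_\lambda,\qquad k\ne\ell,\qquad\Delta_k>4u,\qquad\theta\ge\mu_k+\Delta_k/2 .
\]
A close arm satisfies
\begin{equation}\label{eq:close}
\Delta_k\le8h+4g+4(f-u)_+ .
\end{equation}
For $k\in A_\lambda$ this follows from the last part of \eqref{eq:u}. For other arms it follows from $\lambda\le h$.

Let $N_k$ be the number of times $k$ is drawn during monitoring and stage~$0$. Let $\E'$ denote expectation given \emph{all} outcomes, past and future, and the randomization up to the end of calibration. Every arm satisfies $\E'N_k\le2L\omega_k$.

\begin{lemma}[Monitoring]\label{lem:mon}
Let $k$ be far, and let $b\ge a_k+\Gamma_k$ be determined by the conditioning in $\E'$. Then
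\[
\E'N_k\lesssim\frac{L\omega_kb^2}{(b+w_k)^2},\qquad\E'\frac1{(b+w_k^+)^2}\lesssim\frac1{(L\Delta_k)^2}.
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_L$ be the outcomes of arm $k$ during monitoring. Let $W_i$ be its deficit after $i$ rounds, and $\sigma$ its alarm time ($\sigma=\infty$ if there is no alarm). We absorb the dependence into a Lindley recursion:
\[
Q_0=0,\qquad Q_i=(Q_{i-1}+x_i-\mu_k-u)_+\in[0,\Gamma_k],\qquad U_i=b+W_i+Q_i .
\]
Put $d=\Delta_k/4$. For $i\le\sigma$ let $p=64L/W_{i-1}^2$ and $\zeta=x_i(1-\ind{k\text{ drawn}}/p)$. Then
\[
U_i-U_{i-1}\ge\theta-\mu_k-u+\zeta\ge d+\zeta .
\]
Given the earlier draws, $\zeta$ is centred, has variance at most $1/p\le U_{i-1}^2/(64L)$, and is at least $-U_{i-1}/2$. We have $(1+x)^{-2}\le1-2x+8x^2$ for $x\ge-1/2$. So on $\{i\le\sigma\}$, for every $y\ge0$,
\[
\E'\big[(U_i+y)^{-2}\mid\text{earlier draws}\big]\le\Big(1+\frac1{8L}\Big)(U_{i-1}+d+y)^{-2}.
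\]
Iterating with $y=0$, and separately with $y=(L-i)d$, gives
\begin{equation}\label{eq:super}
\E'U_{i\wedge\sigma}^{-2}\le\frac2{(b+w_k)^2}\quad(i\le L),\qquad\E'\big[U_L^{-2}\ind{\sigma>L}\big]\le\frac2{(Ld)^2}.
\end{equation}

Before the alarm, $W_i>a_k$ and $U_i\le2b+W_i\le3bW_i/a_k$. The next rate $\omega_ka_k^2/W_i^2$ is therefore at most $9\omega_kb^2/U_i^2$. At the alarm $U_\sigma\le3b$, so an alarm has probability at most $18b^2/(b+w_k)^2$. It causes $L\omega_k$ draws in stage~$0$ on average. With \eqref{eq:super}, this proves the first claim.

If there is no alarm, then $U_L\le4(b+w_k^+)$, and \eqref{eq:super} gives the second claim on this event. If there is an alarm, let $\bar X$ be the average outcome of arm $k$ over stage~$0$. Then $L\bar X\le L(\mu_k+u)+b$, so
\[
b+4w_k^+\ge b+L(\theta-\hat\mu_{0,k})\ge Ld-L(\hat\mu_{0,k}-\bar X).
\]
The last term is centred, with variance at most $L/\omega_k\le b^2$. By Chebyshev's inequality, $b+w_k^+\ge Ld/8$ outside an event of probability at most $4b^2/(Ld)^2$. On that event we use $(b+w_k^+)^{-2}\le b^{-2}$.
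\end{proof}

Write $\Delta(\pi)$ for the mean gap under a distribution $\pi$. Define
\[
\xi_{r,k}=\big(m_{r,k}-\mu_k-2u-\Delta_k/2\big)_+,\qquad
\cE=(f-u)_++\sum_{r=0}^{\bar r}\sum_{k\in S_r}q_{r+1,k}\,\xi_{r,k}\,\ind{k\in A_\lambda\text{ or }Y=1}.
\]
For an arm $j$, let $F_j$ be the maximum of $|\hat\mu_{r,j}-\mu_j|$ over the stages $r\le\bar r$ with $j\in S_r$. Put $F_j=0$ if $j\notin S_0$. Lemma~\ref{lem:dev}(c) with $y=0$ gives
\begin{equation}\label{eq:F}
\E_sF_j\le2u+2\epsilon_j .
\end{equation}

\begin{lemma}[Tournament]\label{lem:tour}\leavevmode
\begin{enumerate}
\item[(a)] $L\,\E\cE\lesssim H_s$.
\item[(b)] $\Delta(\pi_r)\le12h+4g+4\cE$ for every $r$.
\item[(c)] If $Y=1$ and $j\in S_0\setminus A_\lambda$, then $\Delta(\pi_{r^*})\le6u+2\epsilon_j+2F_j+2\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $q_{r+1,k}\le4e^{\chi_r}\omega_k$. For $r<\bar r$ this holds because $4^r=\chi_r^2$. For $r=\bar r$ it holds because $1\le2K\omega_k\le e^\kappa\omega_k$. Apply Lemma~\ref{lem:dev}(c) with $y=u+\Delta_k/2$, and use $e^{-y/\epsilon_k}\le\epsilon_k/y$ and $\omega_k\epsilon_k^2=64/L$. This gives
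\[
\E_s\sum_rq_{r+1,k}\,\xi_{r,k}\ind{k\in S_r}\lesssim\omega_kue^{-\beta}+\frac1{L(u+\Delta_k)}.
\]
Now sum over $k$, using $\sum_k\omega_k\le1$. Arms outside $A_\lambda$ count only if $Y=1$, and their second terms total at most $J/(Lu)\le u$. Lemma~\ref{lem:dev}(a) handles $(f-u)_+$.

(b) By definition,
\begin{equation}\label{eq:index}
m_{r,k}\le\mu_\star-\Delta_k/2+2u+\xi_{r,k}.
\end{equation}
If $\pi_{r,k}>0$, then $m_{r,k}\ge\theta\ge\mu_\star-g-f$. Hence $\Delta_k/2\le g+3u+(f-u)_++\xi_{r,k}$. For $k\in A_\lambda$, \eqref{eq:u} gives $3u\le3h+\Delta_k/4$, and so
\[
\Delta_k\le12h+4g+4(f-u)_++4\xi_{r,k}.
\]
The other arms have gap at most $h$, and the leftover mass has gap $g$. Average these bounds, using $\pi_{r,k}\le q_{r+1,k}$.

(c) Average \eqref{eq:index} with weights $\pi_{r,k}$, and give the leftover weight to the inequality $\theta\le\mu_\star-g/2+2u+(f-u)_+$. Since $Y=1$, this yields
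\[
v_r\le\mu_\star-\Delta(\pi_r)/2+2u+\cE\qquad\text{for every }r .
\]
Let $r\le\bar r$ be the last stage with $j\in S_r$. We claim that $v_r\ge m_{r,j}$. This is clear if $m_{r,j}<\theta$. Otherwise, either $j$ received less than $q_{r+1,j}$, or $r=\bar r$ and $q_{r+1,j}=1$. In both cases the whole mass went to arms $k$ with $m_{r,k}\ge m_{r,j}$, which proves the claim. Thus $v_{r^*}\ge\mu_\star-\lambda-F_j-\epsilon_j$. Combine the two bounds on $v_{r^*}$ and use $\lambda\le u$.
\end{proof}

We now prove the theorem. Let $S$ be the epoch containing round $T$, so that $L_S\le8T$. Put
\[
G=\sum_{s\le S}L_s\E g_s,\qquad H=\sum_{s\le S}H_s .
\]

\paragraph{Step 1: a reference arm.} Let $j_0$ be an optimal arm. Set $j_{s+1}=\ell_s$ if $Y_s=0$, and $j_{s+1}=j_s$ otherwise. Then $j_s\notin A_\lambda$, and $j_s$ is determined at the start of epoch $s$. Let $V_s=\E[Y_sw_{s,j_s}]$. We have $V_0\lesssim K$.

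Consider epoch $s$ on the event $\{Y_s=1\}$, and write $j=j_s$. Note that $j\ne\ell_s$. Define $W_i$, $x_i$ and $\sigma$ for arm $j$ as in the proof of Lemma~\ref{lem:mon}. Under $\E'$, the process $W_{i\wedge\sigma}-\sum_{i'\le i\wedge\sigma}(\theta-x_{i'})$ is a martingale. Since $\theta-\mu_j\le-g+\lambda+f$,
\[
\sum_{i\le L\wedge\sigma}(\theta-x_i)\le-gL\,\ind{j\notin S_0}+L(\lambda+f)+D .
\]
Lemma~\ref{lem:dev}(a) therefore gives
\begin{equation}\label{eq:miss}
\E_sW_{L\wedge\sigma}+gL\,\PP_s(j\notin S_0)\le w_j+CLu ,
\end{equation}
and both terms on the left are nonnegative.

The update rule gives $4w_j^+\le W_{L\wedge\sigma}+L(\lambda+f+F_j)$. By \eqref{eq:F}, \eqref{eq:miss} and $2L\epsilon_j\le w_j$, we obtain $\E_sw_j^+\le w_j/2+CLu$. On the event $\{Y_s=0\}$ we have $w^+_{s,j_{s+1}}=0$. Since $w_{s+1,k}\le w_{s,k}^++\nu_{s+1}$,
\begin{equation}\label{eq:V}
V_{s+1}\le V_s/2+CH_s+\E[Y_{s+1}\nu_{s+1}].
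\end{equation}

Next we bound $\E g_{s+1}=\E\Delta(\pi_{r^*})$. There are three cases.
\begin{itemize}
\item If $Y_s=0$, use Lemma~\ref{lem:tour}(b) and $g\le h$.
\item If $Y_s=1$ and $j\notin S_0$, use Lemma~\ref{lem:tour}(b) and \eqref{eq:miss}.
\item If $Y_s=1$ and $j\in S_0$, use Lemma~\ref{lem:tour}(c), \eqref{eq:F} and $2L\epsilon_j\le w_j$.
\end{itemize}
Together with Lemma~\ref{lem:tour}(a), they give
\begin{equation}\label{eq:g}
L_s\E g_{s+1}\lesssim V_s+H_s .
\end{equation}

\paragraph{Step 2: the normalization $\nu$.} Unindexed quantities refer to epoch $s$. The equation defining $\nu_{s+1}$ implies $\nu_{s+1}\le1024\sum_kL/\max(w_k^+,\nu_{s+1})$. So for every $\delta\in(0,1)$,
\[
\nu_{s+1}\le\delta Lz+\frac{1024}\delta\sum_k\frac L{\max(w_k^+,Lz)}.
\]
Arms outside $A_\lambda$ contribute at most $J/u\le Lu$ to this sum. A close arm in $A_\lambda$ contributes at most $1/z\le2/(u+\Delta_k)$. For a far arm take $b=a_k+\Gamma_k$. By \eqref{eq:slow},
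\[
b+w_k^+\le\Big(9+\frac{\Gamma_k}{Lu}\Big)\max(w_k^+,Lz).
\]
By Lemma~\ref{lem:mon} and Jensen's inequality, the contribution of this arm has $\E'$-mean at most $C(1+\Gamma_k/(Lu))/\Delta_k$. By Lemma~\ref{lem:dev}(b) and $\Delta_k>4u$, its expectation is at most $C/(u+\Delta_k)$.

Multiply by $Y_{s+1}$ and take expectations. By \eqref{eq:u} we have $L_su_s\E Y_{s+1}\lesssim H_{s+1}$, so
\[
\E[Y_{s+1}\nu_{s+1}]\lesssim\delta L_s\E g_s+\delta^{-1}(H_s+H_{s+1}).
\]
Insert this in \eqref{eq:V}, sum over $s<S$, and use \eqref{eq:g}. The result is $G\lesssim K+\delta G+H/\delta$. Taking $\delta$ to be a small enough numerical constant gives
\begin{equation}\label{eq:G}
G\lesssim K+H .
\end{equation}

\paragraph{Step 3: the cost of exploration.} Epoch $s$ has at most $5L_s$ rounds, so epoch $0$ costs at most $40K$. The rounds in which no arm is drawn cost at most $5G$ in total. The draws in a round of stage $r\ge1$ cost at most $\Delta(\pi_{r-1})$ in conditional mean. By Lemma~\ref{lem:tour}(a) and (b), all these stages together cost at most $C(G+H)$.

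It remains to bound $\sum_k\Delta_k\E N_{s+1,k}$ for $0\le s<S$. First take the arms that are close in epoch $s$ or in epoch $s+1$. Use \eqref{eq:close}, Lemma~\ref{lem:dev}(a), and the bound $\sum_k\E'N_{s+1,k}\le2L_{s+1}$ of epoch $s+1$. These arms cost at most
\[
C\big(L_s\E g_s+L_{s+1}\E g_{s+1}+H_s+H_{s+1}\big).
\]

Now let $k$ be far in both epochs. This requires the deterministic condition $\Delta_k>4\max(u_s,u_{s+1})$. Put
\[
b'=a_{s+1,k}+\Gamma_{s+1,k},\qquad b=a_{s,k}+\Gamma_{s,k}+\Gamma_{s+1,k}.
\]
In every epoch $\omega_ka_k^2=64L$. With \eqref{eq:slow}, this gives $\omega_{s+1,k}b'^2\lesssim\omega_{s,k}b^2$. Therefore
\[
\frac{\omega_{s+1,k}b'^2}{(b'+w_{s+1,k})^2}\lesssim\omega_{s,k}\min\Big\{1,\frac{b^2}{(w_{s,k}^+)^2}\Big\}\lesssim\frac{\omega_{s,k}b^2}{(b+w_{s,k}^+)^2}.
\]
Apply the first bound of Lemma~\ref{lem:mon} in epoch $s+1$ with $b'$, and then the second bound in epoch $s$ with $b$. The latter is allowed because $\Gamma_{s+1,k}$ depends only on the outcomes. Using also Lemma~\ref{lem:dev}(b), we get
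\[
\Delta_k\E\big[N_{s+1,k}\ind{k\text{ far in both}}\big]\lesssim\frac{\E[\omega_{s,k}b^2]}{L_s\Delta_k}\lesssim\frac1{u_s+\Delta_k}+\E[\omega_{s,k}]\sum_{i=s}^{s+1}L_iu_i\beta_i^{-3/2}.
\]
The sum over these arms is at most $C(H_s+H_{s+1})$. Altogether,
\begin{equation}\label{eq:R}
R(T)\lesssim K+G+H .
\end{equation}

\paragraph{Step 4: summation.} If $Y_s=1$, then $\ell_s\in A_\lambda$. So \eqref{eq:u} gives $u_sY_s\le h_s+g_s/B$. Hence $H\le G/B+\Sigma$, where
\[
\Sigma=\sum_{s\le S}\Big(3L_sh_s+\Delta L_s\beta_s^{-3/2}+\sum_{k\in A_\lambda}\frac1{u_s+\Delta_k}\Big).
\]
We now fix $B\ge12$ to be at least twice the constant in \eqref{eq:G}. Then $G\lesssim K+\Sigma$, and \eqref{eq:R} gives $R(T)\lesssim K+\Sigma$.

For $s<s_0$ we have $L_s\rho(L_s)\le\sqrt{L_sL_{s_0}}\,\rho(L_{s_0})\le\Delta\sqrt{L_sL_{s_0}}$. Thus $\sum_{s\le S}L_sh_s\lesssim\lambda T+\Delta L_{s_0}$. Summing geometric series on each side of $s_0$ gives $\sum_sL_s\beta_s^{-3/2}\lesssim L_{s_0}$. By \eqref{eq:u},
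\[
\sum_{s\le S}\frac1{u_s+\Delta_k}\le\sum_{s\le S}\min\Big\{\sqrt{\frac{L_s}J},\frac1{\Delta_k}\Big\}\lesssim\frac{\log(e+T\Delta_k^2/J)}{\Delta_k}.
\]
The theorem follows from \eqref{eq:s0} and $K\le J/\Delta+\sum_{k\in A_\lambda}1/\Delta_k$.\qed

\subsection{Proof of Theorem~\ref{thm:indep}}

Put $\lambda=\Delta=c^{-1}\big(\sqrt{K/T}+\psi(T/\log K)\big)$ and $J=2K$. If $\Delta>1$, the bound $R(T)\le T$ suffices. Otherwise apply Theorem~\ref{thm:dep}. We have $\tau(c\Delta)\log K\le T$ and $J/\Delta\le2\sqrt{KT}$. Since $\log(e+y^2)\le2y$ for $y\ge1$, each term of the sum over $A_\lambda$ is at most $2\sqrt{T/K}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:low}
Let $t\ge1$ be an integer and $0<\Delta\le\psi(t/\log K)/34$. Every strategy has $R(t)\ge\Delta t/7$ on some bandit in $\cM_\Phi(\Delta)$ with independent, strictly stationary, $\{0,1\}$-valued arms.
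\end{lemma}

\begin{proof}
Let $n=\lceil t/\log K\rceil$. Put $\phi_m=\Phi(m)-\Phi(m+1)$ for $m<n$, and $\phi_n=\Phi(n)$. Take independent variables $Z_i^k\sim\mathcal N(\gamma_k,1)$ and $U_i^k\sim\mathrm{Unif}[0,1]$, for $i\in\mathbb Z$ and $k\in[K]$. Define
\[
X_i^k=\mathbf 1\Big\{U_i^k\le\frac12+\frac14\sum_{m=1}^n\phi_m\,\mathrm{sign}\big(Z_{i-m+1}^k+\dots+Z_i^k\big)\Big\}.
\]
In $X_{i+j}^k$, the terms with $m\le j$ are independent of everything up to time $i$. The others change the conditional mean by at most $\frac12\sum_{m>j}\phi_m\le\Phi(j)$. So \eqref{eq:mix} holds.

Let $\PP_0$ be the law with all shifts zero. Let $\PP_k$ be the law with $\gamma_k=\gamma$ and the other shifts zero. An unshifted arm has mean $1/2$. For $0\le x\le1$, the sign of an $\mathcal N(x,1)$ variable has mean at least $x/2$. So for $\gamma=1/(3\sqrt n)$, summation by parts and \eqref{eq:psi} show that the mean of the shifted arm exceeds $1/2$ by at least
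\[
\frac\gamma8\sum_{m=1}^n\phi_m\sqrt m=\frac\gamma8\sqrt n\,\psi(n)=\frac{\psi(n)}{24}\ge\frac{\psi(t/\log K)}{34}.
\]
The last step uses $\psi(\lceil x\rceil)\ge\psi(x)/\sqrt2$. This holds because $\sqrt x\,\psi(x)$ is nondecreasing and $\psi$ is constant on $(0,1]$. By continuity, we can decrease $\gamma$ until the gap is exactly $\Delta$.

The first $t$ rounds involve $t+n-1\le2.5t$ Gaussian variables per arm. Let $\Lambda_k$ be the likelihood ratio of $\PP_k$ to $\PP_0$ on these variables. Its second moment under $\PP_0$ is $e^{(t+n-1)\gamma^2}\le\sqrt K$. So for each round $i\le t$,
\[
\frac1K\sum_k\PP_k(I_i=k)=\frac1K\E_{\PP_0}\Lambda_{I_i}\le\frac1K\Big(\sum_k\E_{\PP_0}\Lambda_k^2\Big)^{1/2}\le K^{-1/4}.
\]
The regret averaged over $\PP_1,\dots,\PP_K$ is thus at least $(1-2^{-1/4})\Delta t\ge\Delta t/7$.
\end{proof}

The remaining terms come from the standard argument for independent outcomes. Let arm $1$ be Bernoulli$(1/2+\Delta)$ and the other arms Bernoulli$(1/2)$. Let $k\ne1$ be the suboptimal arm with the fewest expected pulls. In a second bandit, raise its mean to $1/2+2\Delta$. Both bandits lie in $\cM_\Phi(\Delta)$. Let $\bar R$ be the larger of the two regrets.

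In the first bandit, arm $k$ is pulled at most $2\bar R/(K\Delta)$ times on average. Each pull contributes at most $11\Delta^2$ to the Kullback--Leibler divergence between the two laws of the history. So this divergence is at most $y=22\Delta\bar R/K$. The Bretagnolle--Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ \citep[Theorem~14.2; see Lemma~15.1 there for the divergence decomposition]{LS20}. Apply it to the event that arm $1$ is pulled at most $T/2$ times. This gives $2\bar R\ge\frac{T\Delta}4e^{-y}$. Hence $e^{2y}\ge1+ye^y\ge1+T\Delta^2/K$, that is,
\begin{equation}\label{eq:iid}
\bar R\ge\frac K{44\Delta}\log\Big(1+\frac{T\Delta^2}K\Big).
\end{equation}

To prove \eqref{eq:low1}, use \eqref{eq:iid} with $\Delta=\sqrt{K/T}/8$. If $\psi(T/\log K)>0$, also use Lemma~\ref{lem:low} with $t=T$ and $\Delta=\psi(T/\log K)/34$.

To prove \eqref{eq:low2}, let $x=\min\{T,\tau(34\Delta)\log K\}$. If $x\le2$, then \eqref{eq:iid} suffices, since its right side is at least $\Delta/44$. Otherwise take $t=\lceil x\rceil-1\in[x/2,x)$. Then $\psi(t/\log K)>34\Delta$, and Lemma~\ref{lem:low} gives $R(T)\ge R(t)\ge\Delta x/14$. Together with \eqref{eq:iid}, this proves the claim.\qed

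\end{document}
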